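# Short Proofs of Consistency and Convergence Rates for Random Forest Weighted Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forest weights give a flexible way to estimate the conditional Fréchet mean of a response in a metric space. Qiu, Yu and Zhu (2024) analysed the resulting local constant estimator through infinite order U-processes. We prove their consistency theorem at full strength using only Chebyshev's inequality and a finite partition of the response space. Several of its hypotheses turn out to be unnecessary. We also give a short, self-contained treatment of the rate of convergence. The published rate does not hold under the published assumptions, and we construct a counterexample. We prove a corrected rate under those assumptions, and recover the published one, without its logarithmic factor, under a stronger Lipschitz condition.

## 1. Introduction

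Regression with responses in a metric space replaces the conditional expectation by the minimizer of an expected squared distance. Hein (2009) and Petersen and Müller (2019) estimated this minimizer with kernel weights. Capitaine et al. (2019) adapted the random forests of Breiman (2001) to the problem by aggregating the predictions of individual trees. Qiu, Yu and Zhu (2024), abbreviated QYZ below, instead let the forest supply the weights of a single Fréchet mean. Their theory builds on the honest subsampled trees of Wager and Athey (2018).

The central result of that theory is pointwise consistency, their Theorem 1. Its proof introduces an intermediate population minimizer, controls ratios of densities on shrinking leaves, extends an argmin theorem to moving targets, and appeals to weak convergence in $\ell^\infty(\Omega)$. Bulté and Sørensen (2023) gave another proof for compact spaces and Lipschitz Fréchet functions. It uses a Hájek projection bound of Wager and Athey and a general uniform convergence theorem. For the rate, QYZ import a maximal inequality of Heilig (1997) and the leaf diameter bound of Wager and Athey. Zhou (2026) obtained rates for a related forest whose splits are chosen on a separate sample, so that one can condition on the weights.

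Forest weights also estimate the whole conditional law of the response. This view is due to Meinshausen (2006) and was developed by Ćevid et al. (2022) and Kundu and Linero (2026). Kimura and Bondell (2025) likewise study Fréchet regression through a weighted empirical measure. We take the same view.

Our contributions fall into three parts. First, we prove the consistency theorem in half a page. Hoeffding's (1963) blocking argument shows that the forest estimates the probability of each open set, and the partition argument of Ranga Rao (1962) does the rest. No densities, intermediate minimizer, projections or empirical process theory are involved. Second, we derive a rate from a two-line comparison for the bias and a symmetrization step for the variance. The latter adapts an idea of Ivanisvili, van Handel and Volberg (2020). Both results that QYZ import are replaced by direct proofs. Third, we show that the bias exponent in their rate theorem is false as stated, so that some correction is unavoidable.

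Section 2 recalls the estimator. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. The Method

We first fix notation for Fréchet regression and for trees, and then define the estimator.

### 2.1 Preliminaries

#### 2.1.1 Fréchet Regression

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^p\times\Omega$, where $(\Omega,d)$ is a metric space. Write $P_x$ for the law of $Y$ given $X=x$. The target is

$$
m_\oplus(x)=\operatorname*{argmin}_{y\in\Omega}M_\oplus(x,y),\qquad M_\oplus(x,y)=\int d^2(w,y)\,P_x(dw).
$$

We use the customary convention that a law on $\Omega$ is a Borel measure carried by a separable subset. This is automatic for separable $\Omega$, and for every $\Omega$ unless a real-valued measurable cardinal exists (Marczewski and Sikorski, 1948).

#### 2.1.2 Fréchet Trees

A tree is grown from a subsample of size $s=s_n$ and auxiliary randomness $\xi$, where $s\to\infty$ and $s/n\to0$. It partitions the cube by recursive cuts perpendicular to the axes. The *prediction points* are the observations eligible for weight. As in Wager and Athey (2018), they are either the whole subsample or $\lfloor s/2\rfloor$ of its members chosen independently of the data. The leaf $L(x)$ containing $x$ holds at least one prediction point, and the tree divides unit weight equally among those it holds.

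### 2.2 Local Constant Method

Fix $x\in[0,1]^p$. Let $\bar\alpha_i$ be the weight of observation $i$, averaged over $\xi$ and over all $\binom ns$ subsamples. The estimator of QYZ is

$$
\hat r_\oplus=\operatorname*{argmin}_{y\in\Omega}\hat R_n(y),\qquad \hat R_n(y)=\int d^2(w,y)\,\hat\mu(dw),\qquad \hat\mu=\sum_{i=1}^n\bar\alpha_i\delta_{Y_i}.
$$

We abbreviate $m_\oplus(x)$ to $m_\oplus$.

## 3. Theoretical Properties

This section identifies the mean of $\hat\mu$ and then treats consistency and the rate in turn. Assumptions carry the labels used by QYZ.

### 3.1 Population Target

Two properties of the trees are used throughout.

(a) (*Honest*) The splits do not use the responses of the prediction points.

(b) (*Symmetric*) Reordering the subsample does not change the randomized output of the tree.

Grow one tree and draw a prediction point $(X^*,Y^*)$ uniformly from $L(x)$. By honesty, the choice does not depend on the response of the chosen point, so $Y^*$ has law $P_{X^*}$ given $X^*$. Hence, for Borel sets $O$ and points $y\in\Omega$,

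$$
E\hat\mu(O)=E\,P_{X^*}(O),\qquad \tilde R_n(y):=E\hat R_n(y)=E\,M_\oplus(X^*,y). \tag{1}
$$

Note that $\|X^*-x\|\le\operatorname{diam}L(x)$. The minimizer of $\tilde R_n$ is denoted by $\tilde r_\oplus$. We need it only for the rate.

### 3.2 Consistency

The conditions of QYZ are as follows.

(A1) $D=\operatorname{diam}\Omega<\infty$.

(A2) (i) For each open $O\subseteq\Omega$, the map $x'\mapsto P_{x'}(O)$ is continuous. (ii) The density $f$ of $X$ and the densities $g_y$ of $X$ given $Y=y$ exist and are bounded and continuous, and $\inf f>0$.

(A3) $\operatorname{diam}L(x)\to0$ in probability.

(A4) (i) The minimizer $m_\oplus$ exists, and $\inf_{d(y,m_\oplus)>\varepsilon}M_\oplus(x,y)>M_\oplus(x,m_\oplus)$ for each $\varepsilon>0$. (ii) The minimizers $\tilde r_\oplus$ and, almost surely, $\hat r_\oplus$ exist and are unique. Moreover, $\liminf_n\inf_{d(y,\tilde r_\oplus)>\varepsilon}\{\tilde R_n(y)-\tilde R_n(\tilde r_\oplus)\}>0$ for each $\varepsilon>0$.

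**Theorem 1.** *If (A1)–(A4) hold and the trees are honest and symmetric, then*

$$
d(\hat r_\oplus,m_\oplus)=o_p(1).
$$

*The conclusion holds without (A2)(ii) and (A4)(ii), for any measurable minimizer $\hat r_\oplus$ of $\hat R_n$.*

**Remark 2.** The first assertion is Theorem 1 of QYZ. The tightness criterion used in their proof (van der Vaart and Wellner, 1996, Theorem 1.5.7) requires total boundedness, which (A1) does not supply. Our proof needs only boundedness. It also covers a forest of $B_n\to\infty$ independently subsampled trees, because this adds at most $1/B_n$ to the one variance that we compute.

### 3.3 Rate of Convergence

Rates require two more properties of the trees.

(c) (*Random-split*) Given the subsample and the earlier splits, each coordinate is chosen for the next split with probability at least $\pi/p$, where $0<\pi\le1$.

(d) (*$\alpha$-regular*) Each child receives at least a fraction $\alpha>0$ of its parent's prediction points. Each leaf has between $k$ and $2k-1$ of them, with $k$ fixed.

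Let $H_n(z_1,\dots,z_s;y)$ be the leaf average of $d^2(\cdot,y)-d^2(\cdot,\tilde r_\oplus)$ for a tree grown on $z_1,\dots,z_s$, averaged over $\xi$. On the ball $B_\delta=\{y:d(y,\tilde r_\oplus)<\delta\}$ we have $|H_n|\le2D\delta$. For independent samples $Z^0,Z^1$ of size $n$, let $u_{j,i}(y)$ be the average of

$$
H_n(Z^0_{a_1},\dots,Z^0_{a_j},Z^1_{a_{j+1}},\dots,Z^1_{a_s};y)
$$

over tuples of distinct indices with $a_1=i$. Define random pseudometrics on $B_\delta$ by

$$
d_j(y,y')=\frac1{2D\delta\,n}\sum_{i=1}^n|u_{j,i}(y)-u_{j,i}(y')|.
$$

The remaining conditions involve positive constants $K,A,V,C_1,C_2,\delta_0$ and exponents $\beta_1,\beta_2>1$.

(A5) $M_\oplus(\cdot,y)$ is $K$-Lipschitz for every $y$.

(A6) $M_\oplus(x,y)-M_\oplus(x,m_\oplus)\ge C_1d(y,m_\oplus)^{\beta_1}$ when $d(y,m_\oplus)<\delta_0$.

(A7) For large $n$, $\delta\le\delta_0$, $j\le s$ and $0<\varepsilon\le1$, the set $B_\delta$ is almost surely covered by at most $A\varepsilon^{-V}$ balls of $d_j$-radius $\varepsilon$.

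(A8) For large $n$, $\tilde R_n(y)-\tilde R_n(\tilde r_\oplus)\ge C_2d(y,\tilde r_\oplus)^{\beta_2}$ on $B_{\delta_0}$.

We have written (c), (A7) and (A8) in the forms in which the original proofs use them. In particular, $2D\delta$ is the envelope chosen by QYZ. Under (A1), (A2), (A4)–(A8), (a)–(d) and $\alpha\le0.2$, their rate theorem asserts

$$
d(\hat r_\oplus,m_\oplus)=O_p\left(s^{-\gamma_0/(\beta_1-1)}+\Big(\frac{s^2\log s}{n}\Big)^{\frac1{2(\beta_2-1)}}\right),\qquad \gamma_0=\frac{\pi}{2p}\frac{\log(1-\alpha)}{\log\alpha}. \tag{2}
$$

Their proof bounds $T_n=\tilde R_n-M_\oplus(x,\cdot)$ uniformly by $O(s^{-\gamma_0})$. It then infers that $T_n(y)-T_n(m_\oplus)=O(\delta s^{-\gamma_0})$ when $d(y,m_\oplus)<\delta$. The factor $\delta$ does not follow from (A5). To track it, we introduce the following condition for $0\le\kappa\le1$.

(A5$_\kappa$) There is a constant $K'$ such that, for all $x'$ and $y$,

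$$
\big|M_\oplus(x',y)-M_\oplus(x',m_\oplus)-M_\oplus(x,y)+M_\oplus(x,m_\oplus)\big|\le K'\|x'-x\|\,d(y,m_\oplus)^\kappa .
$$

Condition (A5) implies (A5$_0$). Under (A1), condition (A5$_1$) holds if $x'\mapsto P_{x'}$ is Lipschitz in total variation. It also holds if $\Omega$ lies in a Hilbert space and $e(x')=E(Y\mid X=x')$ is Lipschitz, since the left side is then $2|\langle e(x')-e(x),y-m_\oplus\rangle|$.

We begin with the bias. Put

$$
\gamma_*=\frac{\pi}{p}\,\frac{\alpha}{\log(1/\alpha)}.
$$

**Lemma 3.** *Suppose that $f$ is continuous and positive, that (c) and (d) hold, and that $0<\gamma<\gamma_*$. Then $E\operatorname{diam}L(x)=O(s^{-\gamma})$. If (A1), (A4), (A5$_\kappa$), (A6) and (a) also hold, then*

$$
d(\tilde r_\oplus,m_\oplus)=O\big(s^{-\gamma/(\beta_1-\kappa)}\big).
$$

The next lemma treats the variance.

**Lemma 4.** *Suppose that (A1), (A4), (A7), (A8) and (b) hold, and that $d(\hat r_\oplus,\tilde r_\oplus)=o_p(1)$. Then*

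$$
d(\hat r_\oplus,\tilde r_\oplus)=O_p\Big((s^2/n)^{\frac1{2(\beta_2-1)}}\Big).
$$

Together they give the rate.

**Theorem 5.** *Suppose that (A1), (A2), (A4), (A5$_\kappa$), (A6)–(A8) and (a)–(d) hold. For every $0<\gamma<\gamma_*$,*

$$
d(\hat r_\oplus,m_\oplus)=O_p\left(s^{-\gamma/(\beta_1-\kappa)}+\Big(\frac{s^2}{n}\Big)^{\frac1{2(\beta_2-1)}}\right).
$$

**Remark 6.** For $\alpha\le0.2$ we have $\gamma_*/\gamma_0=2\alpha/\log\{1/(1-\alpha)\}>1.79$. With $\kappa=1$, Theorem 5 therefore improves both terms of (2). Under the original assumptions it applies with $\kappa=0$. It then still implies (2) when $\beta_1\ge2.27$, because in that range $\beta_1/(\beta_1-1)<1.79$.

The original assumptions do not give (2) in general, even under quadratic growth.

**Proposition 7.** *There are a compact space $\Omega$, a law of $(X,Y)$ and a forest that satisfy (A1)–(A8) and (a)–(d), with $\beta_1=\beta_2=2$, $\alpha=0.2$ and $\pi=1$, and for which (2) fails.*

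## 4. Discussion

Consistency rests on two facts about the forest. A point drawn from a leaf has nearly the right conditional law, and trees grown on disjoint subsamples are independent. Partitioning the values of the response, rather than the candidate minimizers, removes the need for compactness.

For the rate, blocking would reduce the U-process to an empirical process (see, for example, Minsker and Yao, 2026). However, (A7) does not concern the covering numbers of that process. It concerns the effect of replacing one observation, which is why we symmetrize with Lemma 8 below. Maurer and Pontil (2019) give a different symmetrization for nonlinear statistics.

We do not determine the optimal bias exponent under (A5) alone, although in the example of Proposition 7 the exponent in Theorem 5 is within seven percent of the truth. We also do not treat the results of QYZ on uniform consistency, asymptotic normality or local linear smoothing.

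## Appendix A. Proofs

### A.1 Some Preparation

The triangle inequality gives

$$
|d^2(w,y)-d^2(w',y)|\le2D\,d(w,w'). \tag{3}
$$

On a separable set, any family of functions $d^2(\cdot,y)$ therefore has a countable subfamily that is dense for bounded pointwise convergence. The random suprema over $y$ below are thus countable suprema. The letters $c,C$ denote positive constants that do not depend on $n$, $\delta$ or $t$.

### A.2 Proof of the Result in Section 3.2

**Proof of Theorem 1.** Let $O$ be open. By (1), (A2)(i), (A3) and bounded convergence, $E\hat\mu(O)\to P_x(O)$.

Split the sample into $\lfloor n/s\rfloor$ disjoint blocks of size $s$, ignoring the remainder. For each block, take the weight that its tree gives to responses in $O$, averaged over $\xi$. These weights are i.i.d. and lie in $[0,1]$, so their mean has variance at most $1/\lfloor n/s\rfloor$. By symmetry, averaging this mean over all permutations of the sample gives $\hat\mu(O)$. Jensen's inequality yields $\operatorname{Var}\hat\mu(O)\le1/\lfloor n/s\rfloor\to0$. By Chebyshev's inequality,

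$$
\hat\mu(O)\to P_x(O)\quad\text{in probability}. \tag{4}
$$

Fix $\varepsilon>0$. Choose open balls $O_1,\dots,O_J$ of radius $\varepsilon$, with centres $w_1,\dots,w_J$, such that the complement $S_0$ of their union has $P_x(S_0)<\varepsilon$. Put $S_l=O_l\setminus(O_1\cup\dots\cup O_{l-1})$. Each of $S_0,\dots,S_J$ is a difference of two nested open sets, so (4) holds for it. Replacing $d^2(w,y)$ by $d^2(w_l,y)$ on $S_l$ and using (3), we get

$$
\begin{aligned}
\sup_y|\hat R_n(y)-M_\oplus(x,y)|
&\le4D\varepsilon+D^2\{\hat\mu(S_0)+P_x(S_0)\}+D^2\sum_{l=1}^J|\hat\mu(S_l)-P_x(S_l)|\\
&\le(4D+2D^2)\varepsilon+o_p(1).
\end{aligned}
$$

The supremum is therefore $o_p(1)$. Since $\hat r_\oplus$ minimizes $\hat R_n$, the excess $M_\oplus(x,\hat r_\oplus)-M_\oplus(x,m_\oplus)$ is at most twice this supremum. Condition (A4)(i) completes the proof. ∎

### A.3 Proofs of Results in Section 3.3

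The diameter bound counts splits along each coordinate, following Meinshausen (2006) and Wager and Athey (2018). Bettinger, Portier and Saumard (2026) give a related bound. We use continuity of $f$ to obtain an exponent that does not depend on the density.

**Proof of Lemma 3.** Choose $\tau\in(0,1)$ with $\tau^2\gamma_*=\gamma$, and $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2>\tau$. Let $F$ be the law of $X$. Let $F_N$ be the empirical law of the covariates of the $N\ge\lfloor s/2\rfloor$ prediction points.

For large $N$, outside an event of probability at most $CN^{2p}\exp(-cN^{1-\tau})$, every axis-parallel box $Q$ satisfies

$$
|F_N(Q)-F(Q)|\le\varepsilon\max\{F(Q),N^{-\tau}\}. \tag{5}
$$

Indeed, Bernstein's inequality bounds the probability of a deviation larger than $u$ by $2\exp[-Nu^2/\{2F(Q)+2u/3\}]$. A union bound gives (5), with $\varepsilon/2$, for all boxes with corners on the grid of mesh $1/N$. Any other box lies between two grid boxes, the inner one possibly empty, whose $F$-masses differ by $O(1/N)=o(N^{-\tau})$.

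Let $T=\lfloor\tau\log N/\log(1/\alpha)\rfloor$. A node of depth at most $T$ has at least $N\alpha^T\ge N^{1-\tau}$ prediction points, so for large $N$ it is not a leaf. On the event (5), its $F$-mass and $F_N$-mass agree up to a factor $1-\varepsilon$. Each of the first $T$ splits on the path to $x$ thus discards at least a fraction $(1-\varepsilon)^2\alpha$ of the $F$-mass.

Let $\rho(\ell)=\sup_{\|u-v\|\le\ell}f(u)/f(v)$. Integrating along the split direction shows that such a split, applied to a side of length $\ell$, removes at least a fraction $(1-\varepsilon)^2\alpha/\rho(\ell)$ of that side. Since $\rho$ is bounded, the side shrinks geometrically with the number of cuts it receives. Since $\rho(\ell)\to1$ as $\ell\to0$, the fraction is at least $\tau\alpha$ after a fixed number $\nu_0$ of cuts.

Consequently, if $\nu_j$ of the first $T$ splits use coordinate $j$, the $j$th side of $L(x)$ has length at most $(1-\tau\alpha)^{\nu_j-\nu_0}$ on the event (5). Successive conditioning and (c) give

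$$
E(1-\tau\alpha)^{\nu_j}\le(1-\tau\alpha\pi/p)^T\le e^{-\tau\alpha\pi T/p}=O(s^{-\gamma}).
$$

Summing over $j$ proves the first assertion.

For the second, write $\eta=d(\tilde r_\oplus,m_\oplus)$. By (1) and (A5$_\kappa$),

$$
M_\oplus(x,\tilde r_\oplus)-M_\oplus(x,m_\oplus)\le\tilde R_n(\tilde r_\oplus)-\tilde R_n(m_\oplus)+K'\eta^\kappa E\|X^*-x\|\le C\eta^\kappa s^{-\gamma}.
$$

Hence $\eta\to0$ by (A1) and (A4)(i). For large $n$, (A6) now gives $C_1\eta^{\beta_1}\le C\eta^\kappa s^{-\gamma}$, as required. ∎

For the variance we need one auxiliary result. It is a product-space form of the inequality of Ivanisvili, van Handel and Volberg (2020, Theorem 1.2), and the proof uses their interpolation idea.

**Lemma 8.** *Let $Z,Z'$ be independent i.i.d. samples of size $n$ from the same law, and let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by $Z_i'$. Under $E_t$, let $b_1,\dots,b_n$ be independent Bernoulli$(t)$ variables, independent of both samples. For any finite family of bounded measurable statistics $\Phi_y$,*

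$$
E\max_y\{E\Phi_y(Z)-\Phi_y(Z)\}\le\int_0^1E_t\max_y\sum_{i=1}^n(b_i-t)\{\Phi_y(Z)-\Phi_y(Z^{(i)})\}\,\frac{dt}{2t(1-t)}.
$$

**Proof.** Let $y^*=y^*(Z)$ attain the maximum on the left. Let $Z^b$ have $i$th entry $Z_i'$ if $b_i=1$ and $Z_i$ otherwise. Put $g(b)=\Phi_{y^*}(Z^b)$ and $\varphi(t)=E_t\,g(b)$. The left side equals $\varphi(1)-\varphi(0)$.

Let $\partial_ig$ be the value of $g$ at $b_i=1$ minus its value at $b_i=0$. Differentiating the product measure gives $\varphi'(t)=\sum_iE_t\,\partial_ig$. Write $b^i$ for $b$ with its $i$th entry flipped, so that $g(b)-g(b^i)=(2b_i-1)\partial_ig$. Now $\partial_ig$ is independent of $b_i$, and $E_t(b_i-t)(2b_i-1)=2t(1-t)$. Therefore

$$
2t(1-t)\varphi'(t)=E_t\sum_i(b_i-t)\{g(b)-g(b^i)\}\le E_t\max_y\sum_i(b_i-t)\{\Phi_y(Z^b)-\Phi_y(Z^{b^i})\}.
$$

For fixed $b$, exchanging $Z_i$ and $Z_i'$ wherever $b_i=1$ preserves the joint law of the samples. It turns $Z^b$ into $Z$ and each $Z^{b^i}$ into $Z^{(i)}$. Divide by $2t(1-t)$ and integrate. ∎

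**Proof of Lemma 4.** Let $\Phi_y=\hat R_n(y)-\hat R_n(\tilde r_\oplus)$, which is the average of $H_n(\cdot\,;y)$ over all subsamples. We first show that, for large $n$ and $\delta\le\delta_0$,

$$
E\sup_{y\in B_\delta}(E\Phi_y-\Phi_y)\le C\delta s/\sqrt n. \tag{6}
$$

By monotone convergence we may restrict $y$ to a finite subset of $B_\delta$.

A fraction $s/n$ of the subsamples contains the index $i$. Hence

$$
\Phi_y(Z)-\Phi_y(Z^{(i)})=\frac sn\{u_i(y)-u_i'(y)\}, \tag{7}
$$

where $u_i$ and $u_i'$ average $H_n$ over those subsamples of $Z$ and of $Z^{(i)}$, respectively. Here $u_i=u_{s,i}$ with $Z^0=Z$, and $u_i'=u_{1,i}$ with $(Z^0,Z^1)=(Z',Z)$. Let $\mathcal T\subseteq[-1,1]^n$ be either the set of vectors $u(y)/(2D\delta)$ or the set of vectors $-u'(y)/(2D\delta)$. By (A7), it has a $2^{-l}$-net in $[-1,1]^n$ of size at most $A2^{lV}$ for the norm $n^{-1}\|\cdot\|_1$.

Condition on $Z,Z'$ and apply the usual chaining argument (Dudley, 1967), with moments of order $r=4V+2$. For independent centred variables $U_i$, the inequalities of Marcinkiewicz and Zygmund (1937) and Minkowski give $\|\sum_iU_i\|_{L^r}\le C(\sum_i\|U_i\|_{L^r}^2)^{1/2}$. As $E_t|b_i-t|^r\le t(1-t)$, every $h\in\mathbb R^n$ satisfies

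$$
\Big\|\sum_i(b_i-t)h_i\Big\|_{L^r}\le C\{t(1-t)\}^{1/r}\|h\|_2 .
$$

Write $v\in\mathcal T$ as $\sum_{l\ge1}(v^l-v^{l-1})$, where $v^0=0$ and $v^l$ is a nearest point of the $l$th net. The $l$th increment $h$ takes at most $A^24^{lV}$ values, and $\|h\|_2^2\le2\|h\|_1\le6n2^{-l}$. The expected maximum of $m$ variables is at most $m^{1/r}$ times their largest $L^r$ norm. Thus

$$
E_t\max_{v\in\mathcal T}\sum_i(b_i-t)v_i\le C\sqrt n\,\{t(1-t)\}^{1/r}\sum_{l\ge1}2^{l(2V/r-1/2)}.
$$

The series converges, and $\{t(1-t)\}^{1/r-1}$ is integrable on $(0,1)$. Lemma 8 and (7) now give (6).

It remains to peel, as in van der Vaart and Wellner (1996, Theorem 3.2.5). Put $\varepsilon_n=(s/\sqrt n)^{1/(\beta_2-1)}$. If $\delta/2\le d(\hat r_\oplus,\tilde r_\oplus)<\delta\le\delta_0$, then (A8) and $\Phi_{\hat r_\oplus}\le0$ force the supremum in (6) to be at least $C_2(\delta/2)^{\beta_2}$. That supremum is nonnegative, so by Markov's inequality this event has probability at most $C(\varepsilon_n/\delta)^{\beta_2-1}$. For $\lambda>0$, summing over those $\delta=2^{-l}\delta_0$ that exceed $\lambda\varepsilon_n$ gives

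$$
P\{d(\hat r_\oplus,\tilde r_\oplus)\ge\lambda\varepsilon_n\}\le C\lambda^{1-\beta_2}+P\{d(\hat r_\oplus,\tilde r_\oplus)\ge\delta_0\}.
$$

Let $n\to\infty$ and then $\lambda\to\infty$. ∎

**Proof of Theorem 5.** Lemma 3 gives (A3) and $d(\tilde r_\oplus,m_\oplus)\to0$. Theorem 1 then gives $d(\hat r_\oplus,\tilde r_\oplus)=o_p(1)$. Add the bounds of Lemmas 3 and 4. ∎

## Appendix B. A Counterexample

This appendix proves Proposition 7. None of the preceding proofs depends on it.

*The space.* Let $\Omega=[0,1]\times\{-1,0,1\}$, and call the second coordinate the level. Within a level use the usual distance. Across levels put

$$
d^2\big((\theta,0),(w,\pm1)\big)=5+\theta^2-\min(\theta,w),\qquad d^2\big((w,1),(w',-1)\big)=\Lambda,
$$

where $\Lambda\in[13,16]$ is chosen below. Distances across levels lie in $[2,4]$ and are $1$-Lipschitz in each endpoint. The triangle inequality follows, and $\Omega$ is compact.

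*The law.* Take $p=100$, $x=0$ and $X$ uniform. Let $Y=(W,\sigma)$, where $\sigma$ is an independent fair sign. Put $v=v(X)=\min(\sqrt{X^{(1)}},1/2)$ and define $W\ge0$ by

$$
P(W>t\mid X)=(v-t)_+^2/v\qquad(t\ge0),
$$

with $W=0$ when $v=0$. Thus $W$ has an atom of mass $1-v$ at zero and density $2(1-w/v)_+$ on $(0,1/2)$. Both are bounded and continuous in $X$, and constant on $\{X^{(1)}\ge1/4\}$. Dominated convergence and Bayes' formula give (A2), with $g_y\le2$. For values $y$ that are never attained, take $g_y=1$.

Each map $w\mapsto d^2((w,\sigma),y)$ is $2$-Lipschitz. The conditional law of $W$ increases stochastically with $v$ and has mean $v^2/3$. Hence $|M_\oplus(x',y)-M_\oplus(x'',y)|\le\frac23|v(x')^2-v(x'')^2|$, which gives (A5).

*The trees.* All points are prediction points, and $s=\lceil n^{1/4}\rceil$. At a node with $N\ge2$ points, choose a coordinate $j$ uniformly. Put $N'=\lfloor4N/5\rfloor$ if $j=1$ and $N'=\lceil N/5\rceil$ otherwise. Cut at the $(N'+1)$th smallest value of coordinate $j$, sending the $N'$ points below it to the lower child. These trees satisfy (a)–(d) with $\alpha=0.2$ and $\pi=k=1$. Lemma 3 gives (A3).

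*The remaining assumptions.* On level $0$, each of $M_\oplus(0,\cdot)$, $\tilde R_n$ and $\hat R_n$ is $\theta^2$ plus a convex function, with values in $[4,6]$. On the other levels the first two are at least $\Lambda/2\ge6.5$. This gives (A6), (A8) and the population parts of (A4), with $\beta_1=\beta_2=2$ and $C_1=C_2=\delta_0=1$. Also $m_\oplus=(0,0)$. For $\delta\le1$, the ball $B_\delta$ is an interval of length at most $2\delta$, and $d_j\le d/\delta$ by (3). So (A7) holds with $A=2$ and $V=1$.

We next arrange that $\hat r_\oplus$ is unique. An outer level can contain a minimizer of $\hat R_n$ only if the opposite level has $\hat\mu$-mass at most $6/13$. At most one outer level qualifies, and $\hat R_n$ is strictly convex on it. If the opposite mass is zero, the minimum on this level is at most $1$, so there is no tie with level $0$. Otherwise that minimum increases strictly with $\Lambda$, and a tie occurs for at most one $\Lambda$. The weights do not depend on $\Lambda$. By Fubini's theorem, almost every $\Lambda$ makes $\hat r_\oplus$ almost surely unique for all $n$. Fix such a value.

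*The bias.* Since $(v-\theta)_+^2/v\ge v-2\theta$, equation (1) shows that the derivative of $\tilde R_n$ along level $0$ is at most $4\theta-Ev(X^*)$. Therefore

$$
d(\tilde r_\oplus,m_\oplus)\ge\tfrac14Ev(X^*)\ge\tfrac18E\sqrt{X^{*(1)}}. \tag{8}
$$

Condition on the coordinates chosen along the path to $0$, which determine the node sizes. Given a cut, the points of the lower child are independent and uniform in that child. Thus $X^{*(1)}$ is a product of independent factors: one uniform variable, and one $\mathrm{Beta}(N'+1,N-N')$ variable $U$ for each cut of coordinate $1$. By Jensen's inequality,

$$
E\sqrt U\ge(EU^{-1})^{-1/2}=(N'/N)^{1/2}\ge\{0.8(1-1/N)\}^{1/2}.
$$

The sizes $N\ge2$ at these cuts decrease geometrically, so the product of the factors $1-1/N$ is bounded below by a positive constant. With $z=\sqrt{0.8}$ and $\nu$ the number of cuts of coordinate $1$, we obtain $E\sqrt{X^{*(1)}}\ge c\,Ez^\nu$.

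The path has ended by the time $T=\lceil\log_5s\rceil$ cuts of other coordinates have been made. So $\nu$ is dominated by the number of ones before the $T$th other value in an i.i.d. uniform sequence from $\{1,\dots,100\}$. This is a sum of $T$ independent geometric variables, and

$$
Ez^\nu\ge\Big(\frac{99}{100-z}\Big)^T\ge e^{-T(1-z)/99}\ge c\,s^{-\gamma_1},\qquad\gamma_1=\frac{1-\sqrt{0.8}}{99\log5}.
$$

By (8), the bias is at least $cs^{-\gamma_1}$. As in the proof of Theorem 5, Lemma 4 applies and gives $d(\hat r_\oplus,\tilde r_\oplus)=O_p(1/s)$. Hence $d(\hat r_\oplus,m_\oplus)\ge cs^{-\gamma_1}$ with probability tending to one. In this example (2) asserts the rate $O_p(s^{-\gamma_0})$. This is impossible, because

$$
\gamma_1\log5<0.00107<0.00111<\frac{\log1.25}{200}=\gamma_0\log5 . \qquad ∎
$$
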